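\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\X}{\mathcal X}
\newcommand{\Sph}{\mathbb S}

\begin{document}
\title{Quadric Inclusion Programs: Exact Consistency Conditions and Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Quadric Inclusion Program of Thomas and Sentis fits a norm-bounded inclusion $y=(A+B\Delta C)x$ to input--output data. Its consistency theorem requires invertible $B$ and $C$, noise-free data in all input directions, and estimates that eventually stop changing. This note proves convergence for invertible $B$ and nonzero $C$ of any rank, when the data approach the whole boundary of the inclusion. For inputs restricted to a compact set we give a cone condition that is sufficient for convergence on all such data, and necessary when $C$ is invertible. With $m$ inputs, $p$ outputs, a moment condition on the inputs, and probability at least $\kappa t^\alpha$ spread within relative distance $t$ of the boundary, the error after $n$ samples is $O(((p+m)^2/\kappa n)^{1/\alpha})$ in probability. For uniform input directions, noise-free data and large $n$, this is minimax optimal up to a factor depending only on $\alpha$. A convex variant stays consistent under noise with a known tight bound, and under Gaussian noise of known covariance if the boundary is approached with positive frequency.
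\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{robust} controller is certified for a model-set, so the certificate is only as good as the procedure that identified the set. A set that is too small voids the guarantee, and one that is too large costs performance. We would like to know which experiments lead to the right set, and how long they must run.

Fitting uncertainty weights to frequency response data by linear matrix inequalities is an established technique \cite{Hindi,Balas}. Thomas and Sentis \cite{TS} fit a nominal model and two full shape matrices with one convex program, the Quadric Inclusion Program (QIP), and ask whether it recovers the inclusion that generated the data. Their Estimation Consistency theorem is the closest earlier result we know. It says that the estimated widths increase, never exceed the true width, and can become constant only at the true inclusion. Convergence is not established. The authors conjecture that their invertibility assumption on the input shape matrix can be dropped, suggest that deterministic noise might be accommodated, and note that a rate would require information about the frequency of extreme data.

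Set membership estimation has rates based on exactly such information \cite{Bai,Li,Musavi}, as well as lower bounds \cite{Zeng}. The exponent $1/\alpha$ that appears below is also familiar from nonregular regression \cite{Smith}. The cited set membership analyses concern additive disturbances whose bounding set is known, at least up to scale. In the QIP the uncertainty is multiplicative, and its shape on both sides is unknown.

Interval predictor models \cite{Campi} and conformant identification \cite{Lutzow} do learn the uncertainty set, and scenario theory bounds the probability that a new sample falls outside it. That guarantee is distribution-free, but it does not bound the distance to a generating inclusion.

This note recalls the QIP and adds a noise-tolerant variant (Section~\ref{sec:programs}). Sections~\ref{sec:geometry} and~\ref{sec:consistency} show that, for data approaching the whole boundary, consistency is governed by the position of the identity matrix in a cone generated by the inputs. This settles the conjecture on singular input shape matrices. Section~\ref{sec:noise} treats tightly bounded noise and Gaussian noise of known covariance. Section~\ref{sec:rate} gives finite-sample bounds under moment and boundary-mass assumptions. Section~\ref{sec:lower} shows that for uniform input directions and large noise-free samples the QIP bound is optimal, including its dependence on dimension. Section~\ref{sec:examples} applies the results to transfer function identification.

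\section{The Quadric Inclusion Program and a Noise-Tolerant Variant}\label{sec:programs}

Let $x\in\mathbb C^m$ and $y\in\mathbb C^p$, let $A,B,C$ be real, and let $\Delta$ be complex with $\|\Delta\|\le1$. The inclusion depends on $B$ and $C$ only through $\Sigma=BB^T$ and $S=C^TC$. If $C\neq0$, reciprocal scaling makes $\tr S=1$.

\begin{definition}[Model]
A model is a real triple $(A,\Sigma,S)$ with $\Sigma\succeq0$, $S\succeq0$ and $\tr S=1$. Its cross section at $x$ is the set of possible outputs,
\[
Y(x)=\{Ax+\|Cx\|Bu:\ \|u\|\le1\}.
\]
\end{definition}

Let $\Sph$ be the unit sphere of $\mathbb C^p$. A compact convex set $N$ has support function $h_N(v)=\max_{y\in N}\re v^*y$, $v\in\Sph$, and containment of such sets is equivalent to ordering of their support functions. The support function of $Y(x)$ is
\begin{equation}
h(x,v)=\re v^*Ax+\sqrt{(v^*\Sigma v)(x^*Sx)}.\label{eq:support}
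\end{equation}

The subscript $T$ marks the true model. Throughout, $B_T$ is invertible, $C_T$ is nonzero and of any rank, and $s(x)=\|C_Tx\|$.

\begin{problem}[Degenerate QIP \cite{TS}]\label{prob:qip}
Minimize the width $W=(\det\Sigma)^{1/(2p)}$ over models with $\Sigma\succ0$, subject to
\begin{equation}
(y_i-Ax_i)^*\Sigma^{-1}(y_i-Ax_i)\le x_i^*Sx_i,\quad i\le n.\label{eq:qip}
\end{equation}
\end{problem}

The convex form in \cite{TS} uses the variables $X_B=\Sigma^{-1}$, $X_A=\Sigma^{-1}A$, $X_C=S$ and $X_{AA}\succeq A^T\Sigma^{-1}A$. Lowering $X_{AA}$ to its bound preserves feasibility and cost, so the two forms have the same optimal models.

An unknown noise vector would multiply $X_B$ and spoil convexity. We avoid this by keeping $\Sigma$ as the variable and using a trace cost. Schur complement constraints of the following kind are standard in uncertainty modeling; compare \cite{Hindi,Balas}.

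\begin{problem}[Noise-Tolerant Program]\label{prob:noise}
Given a compact convex set $N_n\subset\mathbb C^p$, minimize $W=(\tr\Sigma/p)^{1/2}$ over models and vectors $\eta_i\in N_n$, subject to
\[
\begin{pmatrix}\Sigma& y_i-\eta_i-Ax_i\\ (y_i-\eta_i-Ax_i)^*&x_i^*Sx_i\end{pmatrix}\succeq0,\quad i\le n.
\]
\end{problem}

These constraints are linear matrix inequalities, and $W^2$ is linear. They say exactly that $y_i\in Y(x_i)+N_n$.

We treat the two problems together. The symbol $W$ means the width used by the problem at hand, and $N_n=\{0\}$ for Prob.~\ref{prob:qip} and whenever the data are called noise-free. Every feasible model satisfies
\begin{equation}
h(x_i,v)\ge \re v^*y_i-h_{N_n}(v),\quad i\le n,\ v\in\Sph.\label{eq:feasible}
\end{equation}
In both problems $W^2$ is a continuous, monotone function of $\Sigma\succeq 0$. It is homogeneous of degree one and strictly monotone on $\Sigma\succ0$.

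\section{A Geometric Condition on the Inputs}\label{sec:geometry}

Suppose the inputs are confined to a compact set $\X\subset\mathbb C^m\setminus\{0\}$. This section asks when a model can cover the true cross sections over $\X$ without being wider than the true model.

\begin{definition}[Input Cone]
The input cone $\K$ is the convex cone generated by $\{\re(xx^*):x\in\X\}$ in the space of real symmetric matrices. Its interior is $\inter\K$ and its relative interior is $\ri\K$.
\end{definition}

The cone is closed, because its generators form a compact set on which the trace is positive. For real symmetric $H$ we have $x^*Hx=\tr(H\re(xx^*))$. The condition $I\in\K$ is a decomposition of the identity of the kind found in John's ellipsoid theorem \cite{John} and in scalable frames \cite{Kutyniok}. It has two immediate consequences: a real matrix that annihilates $\X$ is zero, and $s(x)>0$ for some $x\in\X$.

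\begin{lemma}[Containment and Width]\label{lem:rigid}
Let a model satisfy $Y(x)\supset Y_T(x)$ on $\X$ and $W\le W_T$.
\begin{enumerate}
\item[(a)] If $I\in\K$, then $W=W_T$.
\item[(b)] If $I\in\ri\K$, then also $A=A_T$, $\Sigma=\Sigma_T$, and $x^*Sx=x^*S_Tx$ on $\X$.
\item[(c)] If $I\in\inter\K$, then also $S=S_T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Adding the inequalities $h\ge h_T$ at $v$ and $-v$ cancels the nominal terms in \eqref{eq:support} and gives
\begin{equation}
(x^*Sx)\Sigma\succeq(x^*S_Tx)\Sigma_T,\quad x\in\X.\label{eq:order}
\end{equation}
By monotonicity and homogeneity, $H=W^2S-W_T^2S_T$ satisfies $x^*Hx\ge0$ on $\X$. It therefore defines a nonnegative linear functional on $\K$. Its value at $I$ is $W^2-W_T^2\le0$, which proves (a).

A nonnegative linear functional that vanishes at a relative interior point vanishes on all of $\K$. In case (b) this gives $x^*Sx=x^*S_Tx$ on $\X$. Taking $s(x)>0$ in \eqref{eq:order} yields $\Sigma\succeq\Sigma_T$, and equality of the widths forces $\Sigma=\Sigma_T$. Now $h\ge h_T$ reads $\re v^*(A-A_T)x\ge0$ for all $v$, so $A-A_T$ annihilates $\X$ and is zero. In case (c) the functional vanishes on an open set, so $H=0$.
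\end{proof}

Conversely, the separation and supporting hyperplane theorems provide a real symmetric $H$ with $x^*Hx\ge0$ on $\X$ and
\begin{equation}
\begin{cases}
\tr H<0,& I\notin\K,\\
\tr H=0,\ x^*Hx\not\equiv0\text{ on }\X,& I\in\K\setminus\ri\K,\\
\tr H=0,\ H\ne0,& I\in\K\setminus\inter\K.
\end{cases}\label{eq:separate}
\end{equation}

\begin{proposition}[Whitened Inputs]\label{prop:white}
If $I=\int\re(xx^*)\,d\mu$ for a finite measure $\mu$ with support $\X$, then $I\in\ri\K$.
\end{proposition}

\begin{proof}
Since $\K$ is closed, $I\in\K$. If $x^*Hx\ge0$ on $\X$ and $\tr H=\int x^*Hx\,d\mu=0$, then $x^*Hx\equiv0$ on $\X$ by continuity. This excludes the second case of \eqref{eq:separate}.
\end{proof}

\section{Proof of Consistent Estimation}\label{sec:consistency}

We first say what it means for the data to reveal the boundary, in a form that also accommodates noise.

\begin{definition}[Exhaustive Data]
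A sequence $(x_i,y_i)$ with $x_i\in\X$, together with sets $N_n$, is exhaustive on $\X$ if:
\begin{enumerate}
\item[(E1)] the true model is feasible for all large $n$;
\item[(E2)] for each $(x,v)$ in a dense subset of $\X\times\Sph$ there are indices $i_n\le n$ with $x_{i_n}\to x$ and
\[
\liminf_n\,[\re v^*y_{i_n}-h_{N_n}(v)]\ge h_T(x,v).
\]
\end{enumerate}
\end{definition}

Noise-free data that are dense in $\{(x,y):x\in\X,\ y\in Y_T(x)\}$ are exhaustive. To see this, let $y$ maximize $\re v^*y$ on $Y_T(x)$, and let $i_n$ index the point closest to $(x,y)$ among the first $n$.

\begin{lemma}[Compactness]\label{lem:compact}
Let $I\in\K$ and let the data be exhaustive. For all large $n$, the feasible models with $W\le W_T$ lie in one compact set, on which $\Sigma\succ0$ in the case of Prob.~\ref{prob:qip}. In particular, minimizers exist for all large $n$.
\end{lemma}

\begin{proof}
The matrix $S$ is always bounded. In Prob.~\ref{prob:noise}, so is $\Sigma$. Suppose that, along a subsequence of $n$, such models have $\|A_n\|\to\infty$ and $A_n/\|A_n\|\to\bar A$. Divide \eqref{eq:feasible} at $i=i_n$ by $\|A_n\|$. By (E2), $\re v^*\bar Ax\ge0$ on a dense subset of $\X\times\Sph$, hence on all of it. Thus $\bar A=0$, contradicting $\|\bar A\|=1$.

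In Prob.~\ref{prob:qip} all data lie in the true inclusion. The unique maximizer of $\re v^*y$ on $Y_T(x)$ is
\[
y(x,v)=A_Tx+s(x)\Sigma_Tv/\|B_T^Tv\|,
\]
which is continuous in $(x,v)$. By (E2), the closure of the data contains every pair $(x,y(x,v))$.

Suppose real vectors $a,b$ satisfy $a^Ty_i+b^Tx_i=0$ for all $i$. Comparing $v$ with $-v$ at a point where $s(x)>0$ gives $a=0$, and then $b=0$. So, with $\xi_i=(y_i^T,x_i^T)^T$, the matrix $R=\sum_{i\le n_0}\re(\xi_i\xi_i^*)$ is positive definite for some $n_0$.

Put $Q=(I,-A)^T\Sigma^{-1}(I,-A)\succeq0$. Summing \eqref{eq:qip} gives $\tr(QR)\le\sum_{i\le n_0}\|x_i\|^2$ for $n\ge n_0$. This bounds $Q$, hence $\Sigma^{-1}$ and $\Sigma^{-1}A$. Since $\det\Sigma\le\det\Sigma_T$, it also bounds $\Sigma$ and $A$.

Existence follows from (E1) and closedness of the constraints.
\end{proof}

\begin{theorem}[Exact Consistency Conditions]\label{thm:consistency}
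Let the data be exhaustive on $\X$. Let $(A_n,\Sigma_n,S_n)$ be any minimizers of Prob.~\ref{prob:qip}, or of Prob.~\ref{prob:noise}, and let $W_n$ be the optimal value.
\begin{enumerate}
\item[(a)] If $I\in\K$, then $W_n\to W_T$.
\item[(b)] If $I\in\ri\K$, then also $A_n\to A_T$, $\Sigma_n\to\Sigma_T$, and $Y_n(x)\to Y_T(x)$ in Hausdorff distance, uniformly on $\X$.
\item[(c)] If $I\in\inter\K$, then also $S_n\to S_T$.
\end{enumerate}
Conversely, fix any true model with invertible $C_T$. If one of the three conditions fails, its conclusion fails for some exhaustive noise-free data and some choice of minimizers.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:compact} it suffices to examine subsequential limits. Such a limit has $W\le W_T$ by (E1). By \eqref{eq:feasible} and (E2) it has $h\ge h_T$ on a dense subset of $\X\times\Sph$, hence everywhere on $\X\times\Sph$. Lemma~\ref{lem:rigid} now gives (a) and (c). In case (b) it gives $A=A_T$, $\Sigma=\Sigma_T$ and $h=h_T$ on $\X\times\Sph$. Convergence of models implies uniform convergence of \eqref{eq:support} on $\X\times\Sph$, which is the asserted Hausdorff convergence.

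For the converse, take $H$ from \eqref{eq:separate} and $\epsilon>0$ such that $S'=S_T+\epsilon H\succ0$. If $I\notin\K$, then $\tau=\tr S'<1$. The model $(A_T,\tau\Sigma_T,S'/\tau)$ contains every true cross section over $\X$. Hence $W_n\le\sqrt\tau\,W_T$ for all noise-free data, and all three conclusions fail.

Otherwise write $I=\sum_k\lambda_k\re(\bar x_k\bar x_k^*)$, a finite sum with $\lambda_k>0$ and $\bar x_k\in\X$. We choose finitely many points of the true inclusion that force $W\ge W_T$. Let $e_1,\dots,e_p$ be the coordinate vectors.

For Prob.~\ref{prob:qip}, use the points $(\bar x_k,\ A_T\bar x_k\pm s(\bar x_k)B_Te_j)$. With $G=B_T^T\Sigma^{-1}B_T$, averaging \eqref{eq:qip} over the two signs gives $s(\bar x_k)^2G_{jj}\le\bar x_k^*S\bar x_k$. Summing with weights $\lambda_k$ gives $G_{jj}\le1$. Hadamard's inequality then gives $\det G\le1$, that is, $W\ge W_T$.

For Prob.~\ref{prob:noise}, use the points $(\bar x_k,y(\bar x_k,\pm e_j))$. From \eqref{eq:feasible} we get $s(\bar x_k)^2(\Sigma_T)_{jj}\le(\bar x_k^*S\bar x_k)\Sigma_{jj}$. The weighted sum gives $\Sigma_{jj}\ge(\Sigma_T)_{jj}$, so again $W\ge W_T$.

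Place these points at the start of a dense sequence. Then $(A_T,\Sigma_T,S')$ is a minimizer for all large $n$. It violates (b) in the second case of \eqref{eq:separate} and (c) in the third.
\end{proof}

\begin{corollary}[Singular $C$]\label{cor:singular}
If noise-free data are dense in the true inclusion, then every sequence of QIP minimizers converges to $(A_T,\Sigma_T,S_T)$, whatever the rank of $C_T\ne0$.
\end{corollary}

\begin{proof}
The constraints \eqref{eq:qip} are homogeneous, so we may discard zero inputs and divide each point by $\|x_i\|$. Then $\X$ is the unit sphere, $\K$ is the positive semidefinite cone, and (c) applies.
\end{proof}

\begin{remark}[Estimates That Never Stop Changing]
If no data point lies on the boundary of its cross section, then at each $n$ a slightly smaller multiple of $\Sigma_T$ is feasible. In the setting of Corollary~\ref{cor:singular} we then have $W_n<W_T$ and $W_n\to W_T$. The widths never become constant, so the consistency clause of \cite{TS} does not apply to such data.
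\end{remark}

\section{Consistency with Noisy Measurements}\label{sec:noise}

Now let $y_i=y_i^0+\eta_i$, where $x_i\in\X$ and $y_i^0\in Y_T(x_i)$. Theorem~\ref{thm:consistency} applies to Prob.~\ref{prob:noise} once the data are shown to be exhaustive. For Gaussian noise we use the concentration of the largest of $n$ standard normal variables near $\sqrt{2\log n}$. This device comes from endpoint and convex support estimation \cite{GT,BKY}.

\begin{proposition}\label{prop:noise}
The data are exhaustive on $\X$ in each of the following cases, almost surely in the second.
\begin{enumerate}
\item[(i)] All $\eta_i$ lie in a compact convex set $N=N_n$. The closure of the data contains every $(x,y)$ with $x\in\X$ and $y$ on the boundary of $Y_T(x)+N$.
\item[(ii)] The $\eta_i$, viewed in $\mathbb R^{2p}$, are i.i.d.\ $\mathcal N(0,\Sigma_\eta)$ and independent of the sequence $(x_i,y_i^0)$. That sequence visits each neighborhood of each $(x,y)$, with $x\in\X$ and $y$ on the boundary of $Y_T(x)$, with positive lower frequency. The noise sets are
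\begin{gather*}
N_n=\{\Sigma_\eta^{1/2}u:\|u\|\le R_n\},\\
R_n^2=2\log n+(\log n)^{1/4}.
\end{gather*}
\end{enumerate}
\end{proposition}

\begin{proof}
In case (i), (E1) is immediate. For (E2), approximate a maximizer of $\re v^*y$ over $Y_T(x)+N$, whose value is $h_T(x,v)+h_N(v)$.

In case (ii), condition on the sequence $(x_i,y_i^0)$. The $\chi^2_{2p}$ tail gives
\[
\Pr(\eta_n\notin N_n)=O\big(n^{-1}(\log n)^{p-1}e^{-(\log n)^{1/4}/2}\big),
\]
which is summable. So $\eta_n\in N_n$ for all large $n$, almost surely. The sets $N_n$ increase to the range of $\Sigma_\eta$, and therefore eventually contain the finitely many exceptions. This proves (E1).

Fix $(x,v)$ in a countable dense set and a rational $\epsilon>0$. Let $\varsigma$ be the standard deviation of $\re v^*\eta_i$, so that $h_{N_n}(v)=\varsigma R_n$. For some $\beta>0$ and all large $n$, at least $\beta n$ indices $i\le n$ have $\|x_i-x\|<\epsilon$ and $\re v^*y_i^0>h_T(x,v)-\epsilon$. The probability that none of them has $\re v^*\eta_i\ge\varsigma(\sqrt{2\log n}-\epsilon)$ is at most
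\[
\exp\big(-\beta' e^{\epsilon\sqrt{2\log n}}/\sqrt{\log n}\big)
\]
for some $\beta'>0$, by the Gaussian tail lower bound. This is summable. Since $R_n-\sqrt{2\log n}\to0$, Borel--Cantelli and a diagonal choice $\epsilon\downarrow0$ give (E2).
\end{proof}

Neither case needs repeated experiments or averaging.

\section{Rate of Convergence}\label{sec:rate}

The rate comes from a quantitative version of Lemma~\ref{lem:rigid}. A model no wider than the true one violates the true boundary by a nonnegative amount on average. Unless the model is close to the truth, the violation is substantial on a fixed fraction of the boundary, and a sample soon lands there. We use the small-ball method of \cite{KM} to make this uniform over models.

Let $\sigma$ be the uniform law on $\Sph$. Let $\mu$ be a boundedly supported law on $\mathbb C^m$ with $\E\re(xx^*)=I$. Expectations and $L^r$ norms $\|\cdot\|_r$ refer to $z=(x,\theta)\sim\nu=\mu\times\sigma$. For real symmetric matrices put $\|H\|_\mu=\|x^*Hx\|_2$ and $\|F\|_\sigma=\|\theta^*F\theta\|_2$. We assume that, for some $\Lambda\ge1$,
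\begin{equation}
\|x^*Hx\|_4\le\Lambda\|H\|_\mu,\qquad \E\, s^2|l^Tx|^2\ge\|l\|^2/\Lambda\label{eq:moment}
\end{equation}
for all real symmetric $H$ and real $l$. By finite dimensionality, such a $\Lambda$ exists unless $s(x)\,l^Tx$ vanishes almost surely for some real $l\ne0$. In this section $\lesssim$ hides factors that depend only on $\Lambda$. Put $d=(p+m)^2$.

We use three standard facts. First, for Hermitian $F,F'$,
\begin{equation}
\E(\theta^*F\theta)(\theta^*F'\theta)=\frac{\tr F\,\tr F'+\tr FF'}{p(p+1)}.\label{eq:sphere}
\end{equation}
Second, a homogeneous polynomial $f$ of degree $k$ in a uniform point of a sphere satisfies
\begin{equation}
\|f\|_r\le(r-1)^{k/2}\|f\|_2,\quad r\ge2.\label{eq:hyper}
\end{equation}
This follows from the same inequality for Gaussian vectors \cite[Ch.~5]{Janson} by factoring out the independent radius. Third, by H\"older's inequality,
\begin{equation}
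\|f\|_4\le\Lambda\|f\|_2\ \Longrightarrow\ \|f\|_2\le\Lambda^2\|f\|_1.\label{eq:holder}
\end{equation}

\begin{remark}[Uniform Input Directions]\label{rem:uniform}
Let $\mu$ be uniform on the sphere of radius $\sqrt m$. Then \eqref{eq:sphere}, in dimension $m$, gives $\E\,s^2|l^Tx|^2\ge\|l\|^2/2$ and $\|H\|_\mu\ge\|H\|_{\mathrm F}/\sqrt2$. With \eqref{eq:hyper}, we may take $\Lambda=3$ in every dimension and for every $C_T$.
\end{remark}

\begin{lemma}[Moments]\label{lem:moments}
Let $f_e(x,\theta)$ be a finite sum of products $(x^*Hx)(\theta^*F\theta)$ with $H,F$ real symmetric. Let
\[
f_o=s(x)\sqrt{\theta^*\Gamma\theta}\;\re\theta^*Lx,
\]
where $L$ and $\Gamma\succeq0$ are real and $\tr\Gamma=p$. Put $g=f_e+f_o$. Then
\[
\|f_e\|_2,\ \|f_o\|_2\le\|g\|_2,\quad \frac{\|L\|_{\mathrm F}}{\sqrt p}\lesssim\|g\|_2,\quad \|g\|_4\lesssim\|g\|_2.
\]
Also $\|x^*Hx\|_4\lesssim\tr H$ for $H\succeq0$.
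\end{lemma}

\begin{proof}
The last claim follows from \eqref{eq:moment} and \eqref{eq:holder}. The functions $f_e$ and $f_o$ are respectively even and odd in $\theta$, hence orthogonal, which gives the first claim. By \eqref{eq:hyper}, Minkowski's integral inequality and \eqref{eq:moment},
\begin{align*}
\E f_e^4&\le81\,\E_x(\E_\theta f_e^2)^2\le81\big(\E_\theta(\E_xf_e^4)^{1/2}\big)^2\\
&\le81\Lambda^4(\E f_e^2)^2.
\end{align*}
For fixed $b\in\mathbb C^p$, averaging over the phase of $\theta$ and using \eqref{eq:sphere} gives
\[
\E_\theta(\theta^*\Gamma\theta)(\re\theta^*b)^2\ge\frac{\|b\|^2}{2(p+1)}.
\]
Cauchy--Schwarz, \eqref{eq:sphere} and \eqref{eq:hyper} give
\[
\E_\theta(\theta^*\Gamma\theta)^2(\re\theta^*b)^4\lesssim\|b\|^4/p^2.
\]
Take $b=Lx$. Applying \eqref{eq:moment} to the rows of $L$ gives $\E s^2\|Lx\|^2\ge\|L\|_{\mathrm F}^2/\Lambda$, while
\[
\E s^4\|Lx\|^4\le\|s^2\|_4^2\,\|x^*L^TLx\|_4^2\lesssim\|L\|_{\mathrm F}^4.
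\]
Thus $\|f_o\|_4\lesssim\|L\|_{\mathrm F}/\sqrt p\lesssim\|f_o\|_2$, and the remaining claims follow.
\end{proof}

In the rest of this section $N_n=N$ is fixed and $0<t\le1$.

\begin{definition}[Exposed Data]\label{def:exposed}
For Prob.~\ref{prob:qip}, a data point is $t$-extreme at $(x,\theta)$ if it is a nonzero multiple of
\[
(x,\ A_Tx+\rho s(x)B_T\theta)\quad\text{with }1-t\le\rho\le1.
\]
For Prob.~\ref{prob:noise}, the point $(x_i,y_i)$ is $t$-extreme at $(x,\theta)$ if $x_i=x$ and
\[
\re\theta^*y_i-h_N(\theta)\ge h_T(x,\theta)-tW_T.
\]
Random data are $(t,q)$-exposed if the true model is feasible and there are events $\Omega_i$ and random pairs $z_i$, adapted to a filtration $(\mathcal F_i)$, such that the $i$th point is $t$-extreme at $z_i$ on $\Omega_i$, and
\[
\Pr(\Omega_i,\ z_i\in\cdot\mid\mathcal F_{i-1})\ge q\,\nu(\cdot).
\]
\end{definition}

For example, in Prob.~\ref{prob:qip}, i.i.d.\ data with independent $x\sim\mu$, $\theta\sim\sigma$ and $\rho\in[0,1]$ are exposed with $q=\Pr(\rho\ge1-t)$. In general the data may be dependent, and off $\Omega_i$ they need only be compatible with the true model.

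\begin{lemma}[One-Sided Sampling]\label{lem:sampling}
Let $g_a$ and $r_a\ge0$ be continuous functions of $z$, indexed by $a$ in a Borel subset of $\mathbb R^d$, with $\E g_a\ge0$ and $\|g_a\|_4\le\Lambda_1\|g_a\|_2$. Suppose that $g_a(z)>r_a(z)$ is a conjunction of at most four polynomial inequalities of degree at most two in $a$, with coefficients continuous in $z$.

There is $c$ depending only on $\Lambda_1$ with the following property. If the data are $(t,q)$-exposed and $qn\ge c(d+\log(1/\delta))$, then with probability at least $1-\delta$, every $a$ that satisfies $g_a(z_i)\le r_a(z_i)$ whenever $i\le n$ and $\Omega_i$ occurs has
\begin{equation}
\|g_a\|_2\le4\Lambda_1^2\|r_a\|_1.\label{eq:sampling}
\end{equation}
\end{lemma}

\begin{proof}
Let $U_a=\{g_a>r_a\}$. Since $\E g_a\ge0$, the positive part of $g_a$ has mean at least $\|g_a\|_1/2$. By \eqref{eq:holder} and Cauchy--Schwarz,
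\[
\frac{\|g_a\|_2}{2\Lambda_1^2}\le\E(g_a)_+\le\|r_a\|_1+\|g_a\|_2\sqrt{\nu(U_a)}.
\]
If \eqref{eq:sampling} fails, it follows that $\nu(U_a)>\epsilon:=1/(16\Lambda_1^4)$.

A family of sets defined by a fixed Boolean formula in $b$ polynomial inequalities of degree at most $k$, with $d$ real parameters, has VC dimension at most $2d\log_2(8ebk)$ \cite[Thm.~2.2]{GJ}. Encoding $z$ by its vector of coefficients, we see that $\{U_a\}$ has VC dimension $V=O(d)$. By the $\epsilon$-net theorem \cite{BEHW}, $O(\epsilon^{-1}(V\log(2/\epsilon)+\log(2/\delta)))$ independent samples from $\nu$ meet every $U_a$ of measure greater than $\epsilon$, with probability at least $1-\delta/2$.

It remains to find such samples among the $z_i$. Let $\lambda_i=\Pr(\Omega_i,z_i\in\cdot\mid\mathcal F_{i-1})$. On $\Omega_i$, retain $z_i$ with probability $q\,(d\nu/d\lambda_i)(z_i)\le1$, using fresh randomness. Whatever the past, a point is retained with probability $q$ and then has law $\nu$. So the number retained is binomial, and given that number the retained points are i.i.d.\ with law $\nu$. At least $qn/2$ are retained, except with probability $e^{-qn/8}\le\delta/2$.
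\end{proof}

We measure error relative to the size of the true uncertainty:
\begin{align*}
\mathcal L_1={}&\|B_T^T\Sigma^{-1}B_T-I\|_\sigma+\frac{\|B_T^{-1}(A-A_T)\|_{\mathrm F}}{\sqrt p}\\
&+\|S-S_T\|_\mu,\\
\mathcal L_2={}&\frac{\|\Sigma-\Sigma_T\|_\sigma}{W_T^2}+\frac{\|A-A_T\|_{\mathrm F}}{W_T\sqrt p}+\|S-S_T\|_\mu .
\end{align*}

\begin{theorem}[Finite-Sample Error]\label{thm:rate}
Assume \eqref{eq:moment}. There is $c$ depending only on $\Lambda$ such that the following holds. Let $0<\delta<1$, and let the data be $(t,q)$-exposed with
\[
qn\ge c\big((p+m)^2+\log(1/\delta)\big).
\]
With probability at least $1-\delta$, every feasible model with $W\le W_T$, and hence every minimizer, satisfies
\begin{enumerate}
\item[(a)] $\mathcal L_1\le ct$ in Prob.~\ref{prob:qip}, provided $t\le1/(cp)$;
\item[(b)] $\mathcal L_2\le ct$ in Prob.~\ref{prob:noise}.
\end{enumerate}
\end{theorem}

\begin{proof}
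(a) For a model with $W\le W_T$ put
\begin{gather*}
G=B_T^T\Sigma^{-1}B_T,\quad D=B_T^{-1}(A-A_T),\\
F=G-I,\quad L=GD,\quad H=D^TGD+S_T-S.
\end{gather*}
Since $\det G\ge1$, the arithmetic--geometric mean inequality gives $\tau:=\tr F/p\ge0$. Also $\tr H=\tr D^TGD\ge0$. Define
\[
g_0=x^*Hx,\quad g_1=-2s\re\theta^*Lx,\quad g_2=s^2\theta^*F\theta
\]
and $g=g_0+g_1+g_2$. Then $\E g=\tau+\tr H\ge0$.

At a $t$-extreme point, \eqref{eq:qip} reads $(\rho s\theta-Dx)^*G(\rho s\theta-Dx)\le x^*Sx$. Expanding gives $g_0+\rho g_1+\rho^2g_2\le(1-\rho^2)s^2$, and therefore
\[
g\le r:=2t(s^2+|g_1|+|g_2|).
\]
The condition $g>r$ consists of four affine inequalities in $(F,L,H)$, which has at most $d$ free entries. Lemma~\ref{lem:moments} applies with $f_e=g_0+g_2$, $f_o=g_1$ and $\Gamma=I$. So, on the event of Lemma~\ref{lem:sampling}, feasibility implies $\gamma:=\|g\|_2\lesssim\|r\|_1$.

We have $\|g_1\|_2\le\gamma$ and $\tau+\tr H\le\gamma$. The conditional mean of $f_e$ given $x$ is $g_0+\tau s^2$, and the orthogonal remainder is $g_2-\tau s^2$. Each has $L^2$ norm at most $\gamma$. Since $1\le\|s^2\|_2\lesssim1$, we get $\|g_0\|_2,\|g_2\|_2\lesssim\gamma$. Hence $\gamma\lesssim t(1+\gamma)$, and $\gamma\lesssim t$ when $c$ is large.

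Now $\|F\|_\sigma\le\|g_2\|_2\lesssim t$. By \eqref{eq:sphere}, $\|F\|_{\mathrm F}\le2p\|F\|_\sigma\le1/2$ when $t\le1/(cp)$. Thus $\|D\|_{\mathrm F}\le2\|L\|_{\mathrm F}\lesssim t\sqrt p$. Finally,
\[
\|S-S_T\|_\mu\le\|H\|_\mu+\|D^TGD\|_\mu\lesssim\gamma+\tr H\lesssim t.
\]

(b) Rescale the outputs so that $W_T=1$. Put
\begin{gather*}
k_T=s\sqrt{\theta^*\Sigma_T\theta},\qquad k=\sqrt{(x^*Sx)(\theta^*\Sigma\theta)},\\
b=\re\theta^*(A-A_T)x.
\end{gather*}
At a $t$-extreme point, \eqref{eq:feasible} gives $k-k_T\ge-t-b$. Since $k^2\ge k_T^2+2k_T(k-k_T)$,
\[
g:=(k_T^2-k^2)-2k_Tb\le r:=2tk_T.
\]
Here $g$ is quadratic in $(A,\Sigma,S)$, $\E g=1-W^2\ge0$, and $\|r\|_1\le2t$. Lemma~\ref{lem:moments} applies with $f_e=k_T^2-k^2$ and $\Gamma=\Sigma_T$. On the event of Lemma~\ref{lem:sampling} we therefore have $\|g\|_2\lesssim t$, and so
\[
\|f_e\|_2+\|A-A_T\|_{\mathrm F}/\sqrt p+(1-W^2)\lesssim t.
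\]
Averaging $f_e$ over $x$ gives $\theta^*(\Sigma_T-\Sigma)\theta$, and averaging it over $\theta$ gives $x^*(S_T-W^2S)x$. Averaging does not increase the $L^2$ norm. Hence $\|\Sigma-\Sigma_T\|_\sigma\lesssim t$ and $\|S-S_T\|_\mu\lesssim t+(1-W^2)\|S\|_\mu\lesssim t$.
\end{proof}

\begin{corollary}\label{cor:power}
Assume \eqref{eq:moment}, and let the data be $(t,\kappa t^\alpha)$-exposed for all $t\le t_0$, where $\alpha,\kappa>0$. With probability at least $1-\delta$, the error of every minimizer is at most $ct_n$, where
\[
t_n=\left(\frac{c(d+\log(1/\delta))}{\kappa n}\right)^{1/\alpha},
\]
provided $t_n\le\min\{t_0,1/(cp)\}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:rate} with $t=t_n$.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

The QIP uses neither $\alpha$ nor $\kappa$. We show that, for uniform input directions, an estimator that knows both can improve on Corollary~\ref{cor:power} at fixed confidence only by a factor depending on $\alpha$. We use Fano's inequality \cite[Sec.~2.7]{Tsybakov} in the following form. For any laws $P_1,\dots,P_J$ and $P$, a test of $j$ from $n$ independent samples of $P_j$ has average error probability at least
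\[
1-\frac{n\max_j\KL(P_j\|P)+\log2}{\log J}.
\]

\begin{theorem}[Minimax Optimality]\label{thm:lower}
Let $\mu$ be uniform on the sphere of radius $\sqrt m$. Let $\alpha,\kappa>0$ and $t_0=\min\{1,(2\kappa)^{-1/\alpha}\}$. There is $c_\alpha>0$, depending only on $\alpha$, such that the following holds for $n\ge n_0(p,m,\alpha,\kappa)$.

For every estimator that returns a model with $\Sigma\succ0$, there are a true model with invertible $C_T$ and i.i.d.\ noise-free data, $(t,\kappa t^\alpha)$-exposed for Prob.~\ref{prob:qip} for all $t\le t_0$, such that
\[
\Pr\left(\mathcal L_1\ge c_\alpha\Big(\frac{(p+m)^2}{\kappa n}\Big)^{1/\alpha}\right)\ge\frac12.
\]
\end{theorem}

\begin{proof}
Let $\epsilon=a(d/(\kappa n))^{1/\alpha}$, with $a=a(\alpha)$ chosen below. Taking $n$ large makes $\epsilon$ as small as needed. Constants $C_\alpha$ depend only on $\alpha$.

\emph{Models.} If $p\ge m$, consider the real symmetric $p\times p$ matrices with norm $\|\cdot\|_\sigma$. If $m>p$, consider the traceless real symmetric $m\times m$ matrices with norm $\|\cdot\|_\mu$. Either space has dimension $\ell\ge d/8$. By volume comparison, its unit ball contains $J=8^\ell$ points $V_j$ at mutual distance at least $1/8$. Set $A_j=0$ and
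\[
(\Sigma_j^{-1},S_j)=\begin{cases}(I+\epsilon V_j,\ I/m),&p\ge m,\\(I,\ I/m+\epsilon V_j),&m>p.\end{cases}
\]
For $(x,v)\sim\mu\times\sigma$ let
\[
b_j=\log(x^*S_jx)-\log(v^*\Sigma_j^{-1}v),\qquad w=|b_j|+\epsilon.
\]
Let $f_j$ be $v^*V_jv$ in the first case and $x^*V_jx$ in the second. For small $\epsilon$ we have $|b_j|\le2\epsilon|f_j|$. Since $\|f_j\|_2\le1$, \eqref{eq:hyper} gives
\begin{equation}
\E(w/\epsilon)^{\alpha+1}\le C_\alpha.\label{eq:wmoment}
\end{equation}

\emph{Data.} Draw $Z\ge0$ independently of $(x,v)$, with $\Pr(Z\le t)=\min\{1,2\kappa t^\alpha\}$. Let $P_j$ be the law of $(x,y)$, where
\[
y=e^{\zeta/2}v,\qquad \zeta=\begin{cases}b_j-Z,&Z\le w,\\-Z,&Z>w.\end{cases}
\]
In both cases $0\le b_j-\zeta\le2Z$. With $B_j=\Sigma_j^{1/2}$ we have $y=\rho\sqrt{x^*S_jx}\,B_j\theta$, where
\[
\theta=\frac{B_j^{-1}v}{\|B_j^{-1}v\|},\qquad \rho=e^{(\zeta-b_j)/2}\in[1-Z,1].
\]
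As $\epsilon\to0$, the Jacobian of $v\mapsto\theta$ tends uniformly to one. So the law of $(x,\theta)$ is at least $\nu/2$ for small $\epsilon$. The event $\{Z\le t\}$ then shows that the data are $(t,\kappa t^\alpha)$-exposed.

\emph{Information.} Let $R_0$ be the law of $-Z$, let $R_1$ have density $e^{-|\zeta|/\epsilon}/(2\epsilon)$, and let $q_0=2\kappa\epsilon^\alpha$. Under the reference law $P$, draw $\zeta$ from $(1-q_0)R_0+q_0R_1$, independently of $(x,v)$.

For small $\epsilon$ we have $q_0\le1/2$, and $q_1:=q_0(w/\epsilon)^\alpha\le1$ for all $(x,v)$. Under $P_j$, given $(x,v)$, the law of $\zeta$ is the restriction of $R_0$ to $(-\infty,-w)$ plus $q_1R'$. Here $R'$ is the law of $b_j-wU$, and $U$ has density $\alpha u^{\alpha-1}$ on $(0,1)$. Since $w\ge\epsilon$ and $|b_j-wU|\le2w$,
\begin{align*}
\KL(R'\|R_1)&\le\E\log(\alpha U^{\alpha-1})+\log\frac{2\epsilon}{w}+\frac{2w}{\epsilon}\\
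&\le C_\alpha w/\epsilon.
\end{align*}
By the log-sum inequality, the conditional divergence from the reference law is at most
\[
\log\frac1{1-q_0}+q_1\Big(\log\frac{q_1}{q_0}+\KL(R'\|R_1)\Big)\le C_\alpha q_0\Big(\frac w\epsilon\Big)^{\alpha+1}.
\]
With \eqref{eq:wmoment}, this gives $n\KL(P_j\|P)\le C_\alpha a^\alpha d$. Choose $a$ so that the right side is at most $d/24\le\ell/3$. By Fano's inequality, every test errs with probability at least $1/2$ for some $j$.

\emph{From estimation to testing.} Given an estimate, let $\hat V=(\Sigma^{-1}-I)/\epsilon$ if $p\ge m$, and $\hat V=(S-I/m)/\epsilon$ otherwise. For small $\epsilon$ the map $F\mapsto B_j^{-1}FB_j^{-1}$ has norm at most $2$ with respect to $\|\cdot\|_\sigma$. So if $\mathcal L_1<\epsilon/40$ under model $j$, then $\hat V$ is within $1/20$ of $V_j$, and the nearest packing point identifies $j$. The theorem follows with $c_\alpha=a/40$.
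\end{proof}

\section{Examples: Input Sectors and Transfer Functions}\label{sec:examples}

Informative inputs are not always enough for the QIP. Let $\X=\{(\cos\phi,\sin\phi)^T:|\phi|\le\phi_0\}$ with $0<\phi_0\le\pi/2$. Three distinct directions determine a quadratic form, so the cross sections over $\X$ determine the true model for every $\phi_0$. However,
\[
2xx^T=I+\begin{pmatrix}\cos2\phi&\sin2\phi\\ \sin2\phi&-\cos2\phi\end{pmatrix}.
\]
Thus $I\in\K$ exactly when the convex hull of the arc $(\cos2\phi,\sin2\phi)$ contains the origin. For $\phi_0>\pi/4$ the origin is interior, and all parameters converge on exhaustive data. At $\phi_0=\pi/4$ the width converges but the cross sections need not. For $\phi_0<\pi/4$ and invertible $C_T$, the width stays bounded away from $W_T$.

The application in \cite{TS} takes $x=\psi(j\omega)$, where $\psi$ is a real, stable, strictly proper, single-input transfer matrix of order $m$ whose $m$ entries are orthonormal in $\mathcal H_2$. Let $\X$ be the closure of $\{\psi(j\omega)/\|\psi(j\omega)\|:\omega\in\mathbb R\}$. For real symmetric $H$, the function $\psi^*H\psi$ is an even polynomial in $\omega$ of degree at most $2m-2$ over a fixed denominator. These functions span at most $m$ dimensions. For $m\ge2$, therefore, $\K$ has empty interior, and an invertible $S_T$ is not determined by the data.

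On the other hand, orthonormality says that $\frac1{2\pi}\int\psi\psi^*\,d\omega=I$, so $I\in\ri\K$ by Prop.~\ref{prop:white}. For data exhaustive on $\X$, Theorem~\ref{thm:consistency}(b) shows that $A_n\psi\to A_T\psi$ in $\mathcal H_\infty$. It also shows that the identified response sets $Y_n(\psi(j\omega))$ converge to the true ones uniformly in frequency, for nonzero $C_T$ of any rank.

Theorem~\ref{thm:rate} covers this setting when the data are exposed. Let $\mu$ be the law of $\sqrt m\,\psi/\|\psi\|$ when $\omega$ has density $\|\psi(j\omega)\|^2/(2\pi m)$. For real $l\ne0$, the function $\|C_T\psi\|^2|l^T\psi|^2$ is rational in $\omega$ and nonzero, so \eqref{eq:moment} holds for some $\Lambda$.

\section{Conclusion}

Minimizing width recovers an inclusion from exhaustive data when the inputs can be weighted to resemble the identity matrix, in the precise sense of Theorem~\ref{thm:consistency}. Whitening the inputs, or using an orthonormal basis over all frequencies, secures this for the observed cross sections. Under the moment condition, on the order of $(p+m)^2$ well-spread points near the boundary fix the model to an accuracy comparable with their distance from it. For uniform input directions and large noise-free samples, no estimator does better in order.

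The noisy case is less complete. We assume that the noise bound or covariance is known, we give no rate for Gaussian noise, and our lower bound concerns noise-free data only.

\end{document}
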